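# Convex Ensembles of Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many subgradient queries are needed to minimize a convex function over a domain $X$ when the subgradients lie in an arbitrary set $G$. The fat-shattering dimension of the associated linear class is a known lower bound, and Sridharan (2012) asked whether it is also an upper bound up to logarithmic factors. We prove that it is, for every $G$, once the scale is divided by a martingale constant of the domain. This constant is independent of the dimension for $\ell_p$ and Schatten balls with $1<p<\infty$. It is logarithmic in the dimension for the simplex, the cube and the nuclear-norm ball, and polylogarithmic for every symmetric norm. Some dependence on the domain is unavoidable. The result follows from a sharper one: a volumetric capacity measure determines the optimal number of cutting planes up to a constant factor and the same change of scale. In particular, we obtain the complexity of $\ell_q$-Lipschitz minimization over the $\ell_p$ ball, $1<p\le q$, with no logarithmic loss. Our algorithm builds a convex combination of cuts, and chooses its queries so that they satisfy two martingale inequalities deterministically.

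## 1 Introduction

Two families of methods dominate black-box convex optimization. Cutting-plane methods need $O(n\log(1/\epsilon))$ queries in dimension $n$. Mirror descent can avoid the dependence on $n$, but its guarantee comes from a regret bound, and so is never better than order $1/\epsilon^2$ [Nemirovski and Yudin, 1983]. Both can be far from optimal when the subgradients have structure, as they do when they are data points or columns of a game.

Srebro and Sridharan [2012] showed that the number of queries is at least the fat-shattering dimension of the linear class defined by the domain and the subgradients. Sridharan [2012, Chapter 10] asked for a matching upper bound. Such a bound would mean that one capacity measure governs both learning and optimization. This paper proves it for all the standard domains and all sets of subgradients.

Our result parallels an observation of Nguyen, Ye and Bartlett [2020] about greedily built convex ensembles. A convex hull can have infinite pseudodimension and yet have small capacity at each positive scale, and it is the latter that controls generalization. The same distinction arises in optimization. A cutting-plane method adds one affine function per round, and stops when a convex combination of these functions certifies optimality. The factor $n$ in its usual analysis is a bound on the pseudodimension. We replace it by a scale-sensitive capacity.

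We first introduce this capacity, which is defined by volumes of projections of the domain. We show that it lies between the fat-shattering dimension and its integral over logarithmic scales.

Our second and main contribution is that this capacity determines the number of cuts needed. The upper and lower bounds differ by a constant factor, and by a change of scale that depends only on a martingale constant of the domain. Nothing is assumed about the subgradients beyond boundedness. The bounds concern the number of queries, and we do not claim that the algorithm is computationally efficient.

Section 2 reviews earlier work. Section 3 states the results, Section 4 gives the algorithm, and Section 5 concludes. Proofs that do not follow their statements are in the appendix.

## 2 Related Work

Nemirovski and Yudin [1983] determined the oracle complexity in low dimension, and on $\ell_p$ balls for functions that are Lipschitz in the same norm. Braun, Guzmán and Pokutta [2017] gave an information-theoretic treatment of the randomized lower bounds. Srebro, Sridharan and Tewari [2011] showed that mirror descent has nearly optimal regret in general geometries. Foster, Rakhlin and Sridharan [2017] used unconditional martingale differences (UMD) to bound regret by the classical Rademacher complexity. We also use a UMD-type condition, but our bounds cover errors below $T^{-1/2}$ after $T$ queries, which worst-case regret bounds cannot reach.

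The closest work is by Bullins, Guzmán, Martínez-Rubio and Molina [2026]. They address the nonsmooth case of a question of Guzmán [2015] about $\ell_q$-Lipschitz functions on $\ell_p$ balls, and match the known lower bounds up to logarithmic factors. Their upper bounds go through the *sequential* fat-shattering dimension, which they estimate for these pairs of norms. Our bound uses the classical dimension, allows any set of subgradients, and loses no logarithm for these pairs when $p>1$.

Several of our tools come from elsewhere. Convex combinations of cuts are the accuracy certificates of Nemirovski, Onn and Rothblum [2010]. Using a fixed point to make a deterministic sequence obey a law of probability is the idea of defensive forecasting [Vovk, Takemura and Shafer, 2005]. The equivalence between martingale inequalities and pathwise inequalities is known [Beiglböck and Nutz, 2014; Rakhlin and Sridharan, 2017]. Our determinant estimate is an elliptical potential argument of the kind used by Russo and Van Roy [2013], and Siegel and Xu [2022] used volumes to analyze the orthogonal greedy algorithm. Proposition 1 is a continuous version of the cell-counting arguments of Rudelson and Vershynin [2006].

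## 3 Theoretical Analysis

Let $X\subset\mathbb R^n$ be compact and convex, and let $G\subset\mathbb R^n$ be bounded. Both sets are nonempty and known to the algorithm. An instance is a convex function $f$ on $X$, together with an oracle that maps a query $x\in X$ to $f(x)$ and a subgradient belonging to $G$. Let $Q(\epsilon)$ be the least number of queries with which a deterministic algorithm finds $\hat x\in X$ satisfying $f(\hat x)<\min_X f+\epsilon$ on every instance.

We also consider the *cutting game*. In round $t\ge1$, a player chooses $x_{t-1}\in X$ and an adversary answers with any $g_t\in G$. Put $K_0=X$ and
$$K_t=\{y\in X:\ \langle g_s,x_{s-1}-y\rangle\ge\epsilon\ \text{ for all } s\le t\}.$$
Let $N(\epsilon)$ be the least $T$ for which the player can force $K_T=\emptyset$.

If $K_T$ is empty, the minimax theorem gives convex weights $\alpha_1,\dots,\alpha_T$ such that
$$\max_{y\in X}\ \sum_{t=1}^T\alpha_t\langle g_t,x_{t-1}-y\rangle<\epsilon. \tag{1}$$
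When the $g_t$ are subgradients, the point $\hat x=\sum_t\alpha_tx_{t-1}$ then has error less than $\epsilon$. Hence $Q(\epsilon)\le N(\epsilon)$.

**Capacity measures.** We view each $x\in X$ as the function $g\mapsto\langle g,x\rangle$ on $G$. For $g_1,\dots,g_k\in G$, write
$$P(g_1,\dots,g_k)=\{(\langle g_1,x\rangle,\dots,\langle g_k,x\rangle):x\in X\}.$$

The vectors $g_1,\dots,g_k$ are *$u$-shattered* if there are levels $r_1,\dots,r_k$ such that, for every $\sigma\in\{\pm1\}^k$, some $x\in X$ satisfies $\sigma_i(\langle g_i,x\rangle-r_i)\ge u$ for all $i$. The fat-shattering dimension $\mathrm{fat}(u)$ is the largest such $k$. Comparing support functions shows that $u$-shattering holds exactly when the convex set $P(g_1,\dots,g_k)$ contains a translate of $[-u,u]^k$.

We define the *volume capacity* by
$$\Lambda(\delta)=\max_{k\ge0}\ \ln\frac{v_k}{\delta^k},\qquad v_k=\sup_{g_1,\dots,g_k\in G}\mathrm{vol}_k\,P(g_1,\dots,g_k),\qquad v_0=1.$$
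Let $R=\sup\{\langle g,x-y\rangle:g\in G,\ x,y\in X\}$. Then $v_k\le R^k$, and $v_k=0$ for $k>n$. So $\Lambda$ is finite and nonnegative, and it vanishes for $\delta\ge R$. Neither capacity changes when $G$ is replaced by $G\cup-G$.

**The martingale constant.** Let $\|\cdot\|_X$ be the norm whose unit ball is $X-X$, defined on the span of that set. Let $\beta(X)$ be the least $b\ge1$ such that
$$\mathbb E\Big\|\sum_{t=1}^T\sigma_t(Y_t-Y_{t-1})\Big\|_X\le b$$
for every $T$ and every martingale $Y_0,\dots,Y_T$ with values in $X$. Here the $\sigma_t$ are independent Rademacher signs, independent of the martingale. This is a one-sided, randomized form of the UMD constant [Garling, 1990]. It does not depend on $G$.

### 3.1 A Volume Perspective

Shattering asks for a cube inside a projection of the domain, while $\Lambda$ asks only for volume. For convex sets the two requirements are close.

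**Proposition 1.** *For every $\delta>0$,*
$$(\ln2)\,\mathrm{fat}(\delta)\ \le\ \Lambda(\delta)\ \le\ 2\int_{\delta/8}^\infty\mathrm{fat}(u)\,\frac{du}{u}.$$

*Proof.* The first inequality holds because $[-\delta,\delta]^k$ has volume $(2\delta)^k$.

For the second, let $L$ be compact and convex, let $\tau>0$, and let $\pi_i$ delete coordinate $i$. Every line parallel to $e_i$ meets $L$ in an interval, so
$$\mathrm{vol}(L)\le\mathrm{vol}\big(L\cap(L-\tau e_i)\big)+\tau\,\mathrm{vol}(\pi_iL).$$
Start from $P=P(g_1,\dots,g_k)$, and apply this inequality for $i=1,\dots,k$ in turn, each time to all the sets produced so far. We obtain
$$\mathrm{vol}(P)\le\sum_{S\subseteq[k]}\tau^{k-|S|}\,\mathrm{vol}(L_S),$$
where $S$ is the set of coordinates that were not deleted and $L_S\subset\mathbb R^S$. By convexity, $L_S+[0,\tau]^S$ lies in the projection of $P$ onto $\mathbb R^S$. Thus $\mathrm{vol}(L_S)\le v_{|S|}$, and $L_S$ is empty if $|S|>\mathrm{fat}(\tau/2)$.

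Now let $k=k(u)$ attain the maximum in $\Lambda(u)$, and take $\tau=u/4$. Then $v_k>0$, and $v_j\le v_ku^{j-k}$ for every $j$. Taking the supremum over $P$ and dividing by $v_k$ gives
$$1\le\sum_{j\le\mathrm{fat}(u/8)}\binom kj4^{j-k}.$$
If $\mathrm{fat}(u/8)<k/2$, every factor $4^{j-k}$ is less than $2^{-k}$, and the sum is less than 1. Hence $k(u)\le2\,\mathrm{fat}(u/8)$.

Finally, $\Lambda$ is a continuous, piecewise affine function of $\ln u$ with slope $-k(u)$, and it vanishes for large $u$. Therefore $\Lambda(\delta)=\int_\delta^\infty k(u)\,du/u$, and the claim follows. ∎

The next result collects consequences of known UMD estimates. We write $p'$ for the exponent conjugate to $p$, and $p^*=\max(p,p')$.

**Proposition 2.** *There is an absolute constant $C$ for which the following hold.*

*(a) Always $\beta(X)\le\sqrt n$. Taking an affine image does not increase $\beta$.*

*(b) For $1<p<\infty$ and in every dimension, $\beta\le p^*-1$ for the $\ell_p$ ball, and $\beta\le Cp^*$ for the Schatten $p$-ball.*

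*(c) $\beta\le C\ln(2m)$ for all $\ell_p$ balls in $\mathbb R^m$ and all Schatten $p$-balls of $m\times m$ matrices, $1\le p\le\infty$. The same bound holds for the $m\times m$ density matrices, for polytopes with $m$ vertices, and for origin-symmetric polytopes with $2m$ facets.*

*(d) $\beta\le C\ln^3(2m)$ for the ball of any norm on $\mathbb R^m$ that is invariant under permutations and sign changes, and of any unitarily invariant norm on $m\times m$ matrices.*

### 3.2 Oracle Complexity Bounds

We first recall the lower bound. The deterministic statement is due to Srebro and Sridharan [2012]. The randomized form below follows from the string-guessing argument of Braun et al. [2017].

**Theorem 1.** *Assume $G=-G$. Any algorithm that has error less than $\epsilon$ with probability at least $1/2$ on every instance needs at least $\mathrm{fat}(\epsilon)/4-1$ queries.*

Our main result is the following.

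**Theorem 2.** *For every $X$, $G$ and $\epsilon>0$,*
$$N(\epsilon)\ \le\ 2000\left(1+\Lambda\Big(\frac{\epsilon}{32000\,\beta(X)}\Big)\right).$$
*If $G=-G$, then also $N(\epsilon)\ge1+\Lambda(4\epsilon)/\ln4$.*

Together with Proposition 1, this gives the converse to Theorem 1.

**Theorem 3.** *There is an absolute constant $C$ such that, for every $X$, $G$ and $0<\epsilon\le R$, and with $\delta=\epsilon/(C\beta(X))$,*
$$Q(\epsilon)\ \le\ N(\epsilon)\ \le\ C+C\int_\delta^\infty\mathrm{fat}(u)\,\frac{du}u\ \le\ C+C\,\mathrm{fat}(\delta)\ln\frac R\delta.$$

This answers Sridharan's question affirmatively for all the domains in Proposition 2(b)–(d), with a change of scale that is constant in (b) and polylogarithmic in (c) and (d). By Theorem 1, it also shows that randomization helps little on these domains.

The last logarithm cannot be removed in general. If $X$ is the cube and $G$ is the $\ell_1$ ball, then $\mathrm{fat}\le n$, while $Q(\epsilon)$ has order $n\ln(1/\epsilon)$ [Nemirovski and Yudin, 1983]. When the fat-shattering dimension follows a power law, the integral form loses no logarithm, as in the next result.

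**Corollary 1.** *Let $1<p<\infty$ and $p\le q\le\infty$. Let $X$ and $G$ be the unit balls of $\ell_p^n$ and $\ell_{q'}^n$, and put $\rho=1/p-\max(1/q-1/2,\,0)$. For $\epsilon\le1$ and $n\ge\epsilon^{-1/\rho}$,*
$$Q(\epsilon)+1=\Theta(\epsilon^{-1/\rho}),$$
*with constants depending only on $p$. The same holds for randomized algorithms.*

Theorem 3 also compares batch and online capacities. The sequential dimension $\mathrm{sfat}(u)$ is defined like $\mathrm{fat}(u)$, except that $g_i$ and $r_i$ may depend on $\sigma_1,\dots,\sigma_{i-1}$.

**Corollary 2.** *In the notation of Theorem 3, $\mathrm{sfat}(\epsilon)\le C+C\,\mathrm{fat}(\delta)\ln(R/\delta)$.*

For convex hulls of simple functions, the setting of Nguyen et al. [2020], we obtain the following.

**Corollary 3.** *Consider a finite zero-sum game with payoffs in $[-1,1]$ and $m\ge2$ rows. Suppose that the rows, as functions of the column, have pseudodimension at most $d$, where $d\ge1$. For $\epsilon\le1$, an $\epsilon$-equilibrium can be found with $O_d\big((\ln m/\epsilon)^{2d/(d+1)}\big)$ calls to an oracle that returns a best-response column.*

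Finally, a binary-search example shows that the upper bounds must depend on the domain in some way.

**Proposition 3.** *Let $X$ be the simplex with $(4T)^T$ vertices. There is a set $G=-G$ with $\mathrm{fat}(u)\le1/(2u)$ for all $u>0$, and $Q(1/4)\ge T$.*

## 4 Algorithms

Suppose that the cutting game is not over after $T$ rounds, and that $x_t\in K_t$ for $0\le t\le T$. Consider the matrix
$$M_{st}=\langle g_s,x_{t-1}-x_t\rangle,\qquad 1\le s,t\le T.$$
Its diagonal entries are at least $\epsilon$.

If the queries formed a martingale, we would know two further things. First, the slack in each old cut would be a nonnegative martingale, so in most rows the entries to the right of the diagonal would be controlled by the diagonal entry. This forces $M$ to have large minors. Second, randomly signed sums of the steps would typically lie in a small multiple of $X-X$. This turns large minors into large volumes. The algorithm enforces both properties without any randomness.

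### 4.1 Pathwise Inequalities

Fix $T$, write $\beta=\beta(X)$, and define
$$F(x_0,\dots,x_T)=\mathbb E_\sigma\Big\|\sum_{t=1}^T\sigma_t(x_t-x_{t-1})\Big\|_X.$$

**Lemma 1.** *There are continuous maps $H_t:X^{t+1}\to\mathbb R^n$ such that, for all $x_0,\dots,x_T\in X$,*
$$F(x_0,\dots,x_T)\le2\beta+\sum_{t=0}^{T-1}\langle H_t(x_0,\dots,x_t),\,x_{t+1}-x_t\rangle.$$

The second inequality is a pathwise form of the weak-type bound for the square function [Burkholder, 1966]. For $z\in\mathbb R$ and $q\ge0$, let
$$w(z,q)=\frac{\big((15-z)_+^2-q\big)_+}{225},\qquad h(z,q)=\frac{4\,w(z,q)\,(15-z)_+}{225}.$$

**Lemma 2.** *For all $z,a\in\mathbb R$ and $q\ge0$, we have $w(z+a,q+a^2)^2\ge w(z,q)^2-h(z,q)\,a$.*

### 4.2 Choosing the Queries

For all $s$ and $t$, put $a_{st}=M_{st}/M_{ss}$. For $s\le t$, put
$$z_{st}=\frac{\langle g_s,x_{s-1}-x_t\rangle}{M_{ss}},\qquad q_{st}=\sum_{s<j\le t}a_{sj}^2.$$
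Thus $z_{ss}=1$, $q_{ss}=0$ and $z_{s,t+1}=z_{st}+a_{s,t+1}$. Given $x_0,\dots,x_{t-1}$ and $g_1,\dots,g_t$, we regard
$$\Xi_t(x_t)=\frac{H_t(x_0,\dots,x_t)}{8\beta}-\frac1T\sum_{s=1}^t\frac{h(z_{st},q_{st})}{M_{ss}}\,g_s$$
as a function of the point $x_t\in K_t$ that is about to be chosen. It is continuous, because $M_{tt}\ge\epsilon$ on $K_t$.

For $t=0,\dots,T-1$, as long as $K_t$ is nonempty, the algorithm queries a point $x_t\in K_t$ satisfying
$$\langle\Xi_t(x_t),\,y-x_t\rangle\le0\quad\text{for all }y\in K_t. \tag{2}$$
Such a point exists. If $\Pi$ is the Euclidean projection onto $K_t$, then $x\mapsto\Pi(x+\Xi_t(x))$ has a fixed point by Brouwer's theorem, and every fixed point satisfies (2).

As soon as some $K_t$ is empty, the algorithm stops and returns the convex combination (1).

### 4.3 Implementation

The algorithm uses $G$ only to set the horizon $T$, and it never uses function values. It therefore also applies to any monotone operator $\Phi:X\to G$. In that case (1) gives $\langle\Phi(y),\hat x-y\rangle<\epsilon$ for all $y\in X$, so the same query bound holds for monotone variational inequalities.

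The maps $H_t$ come from a duality argument, and (2) is a fixed-point problem. Neither requires an oracle call, but we give no bound on their computational cost.

## 5 Conclusion

On domains with a small martingale constant, the volume capacity determines the number of cutting planes for every symmetric set of subgradients. As a result, the fat-shattering dimension determines the oracle complexity of convex minimization up to one logarithm and a change of scale. Two questions remain open. One is whether the same query bounds can be attained in polynomial time. The other is to find the weakest condition on the domain under which they hold, since we have shown only that a small $\beta(X)$ is sufficient and that some condition is needed.

## A Proofs

### Proof of Lemma 1

Let $\mathcal H$ be the vector space of functions on $X^{T+1}$ of the form $\sum_t\langle H_t(x_0,\dots,x_t),x_{t+1}-x_t\rangle$, with each $H_t$ continuous. A Borel probability measure $\mu$ on $X^{T+1}$ integrates every member of $\mathcal H$ to zero exactly when it is the law of a martingale.

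The probability measures on $X^{T+1}$ form a weakly compact convex set, and $F$ is continuous. The minimax theorem therefore gives
$$\inf_{\psi\in\mathcal H}\ \max_{X^{T+1}}(F-\psi)=\max_\mu\ \inf_{\psi\in\mathcal H}\int(F-\psi)\,d\mu.$$
The inner infimum on the right is $-\infty$ unless $\mu$ is a martingale law, in which case it equals $\int F\,d\mu\le\beta$. Since $\beta>0$, some $\psi\in\mathcal H$ satisfies $F-\psi\le2\beta$ everywhere. ∎

### Proof of Lemma 2

Write $w=w(z,q)$ and $\tilde w=w(z+a,q+a^2)$. If $w=0$, the right side of the claim is zero and there is nothing to prove. Otherwise $b=15-z>0$ and $225w=b^2-q$.

If $a\le b$, then $225\tilde w\ge(b-a)^2-q-a^2=225w-2ab$. If $a>b$, then $225w-2ab<0\le225\tilde w$. In both cases $\tilde w-w\ge-2ab/225$. Hence
$$\tilde w^2\ge w^2+2w(\tilde w-w)\ge w^2-h(z,q)\,a.\qquad∎$$

### Proof of Theorem 2: upper bound

Let $\delta=\epsilon/(32000\beta)$, and run the algorithm with $T=\lfloor2000(1+\Lambda(\delta))\rfloor$. Suppose for a contradiction that $K_T$ is nonempty, and choose any $x_T\in K_T$.

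*Step 1: the two martingale properties.* Call a row $s$ *good* if $q_{sT}<225$, and let $I\subseteq[T]$ be the set of good rows. For any other row, $z_{sT}\ge0$ implies $w(z_{sT},q_{sT})=0$. For a good row, it implies $w(z_{sT},q_{sT})\le1$. Also $w(1,0)^2=(14/15)^4>3/4$. Summing Lemma 2 along row $s$ gives
$$\mathbb I(s\notin I)\le1-w(z_{sT},q_{sT})^2\le\frac14+\sum_{t=s}^{T-1}h(z_{st},q_{st})\,a_{s,t+1}.$$
We average this over $s$ and add $1/(8\beta)$ times the inequality of Lemma 1. Since $a_{s,t+1}=-\langle g_s,x_{t+1}-x_t\rangle/M_{ss}$, we obtain
$$\frac{F(x_0,\dots,x_T)}{8\beta}+\frac{T-|I|}{T}\le\frac12+\sum_{t=0}^{T-1}\langle\Xi_t(x_t),x_{t+1}-x_t\rangle\le\frac12.$$
The last step uses (2) and $x_{t+1}\in K_{t+1}\subseteq K_t$. Both terms on the left are nonnegative, so
$$F(x_0,\dots,x_T)\le4\beta\qquad\text{and}\qquad|I|\ge T/2. \tag{I}$$

*Step 2: the minors are large in total.* Let $A=(a_{st})_{s,t\in I}$, and write $a_s\in\mathbb R^I$ for its rows. For $t\in I$, put
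$$W_t=\mathrm{Id}+\sum_{s\in I,\,s<t}a_sa_s^\top,\qquad c_t=\sum_{s\in I,\,s<t}a_{st}^2.$$
By the Cauchy–Schwarz inequality,
$$1=\langle a_t,e_t\rangle^2\le(a_t^\top W_t^{-1}a_t)(e_t^\top W_te_t)=(a_t^\top W_t^{-1}a_t)(1+c_t).$$
The matrix determinant lemma then gives
$$\ln\det(\mathrm{Id}+A^\top A)=\sum_{t\in I}\ln\big(1+a_t^\top W_t^{-1}a_t\big)\ge\sum_{t\in I}\ln\Big(1+\frac1{1+c_t}\Big).$$
The last summand is a convex, decreasing function of $c_t$. Moreover, $\sum_{t\in I}c_t\le\sum_{s\in I}q_{sT}\le225|I|$. By Jensen's inequality and (I),
$$\ln\det(\mathrm{Id}+A^\top A)\ge|I|\ln\Big(1+\frac1{226}\Big)\ge\frac T{454}. \tag{II}$$

*Step 3: each minor is bounded by a volume.* Let $\xi$ be uniform on $[-1,1]^T$, and let $Z=\sum_t\xi_t(x_{t-1}-x_t)$. Given $\xi$, draw independent signs $\sigma_t$ with means $\xi_t$. Unconditionally these are independent Rademacher signs, so Jensen's inequality and (I) give $\mathbb E\|Z\|_X\le4\beta$. Hence $Z\in8\beta(X-X)$ with probability at least $1/2$.

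Take $S,J\subseteq I$ with $|S|=|J|=k\ge1$ and $\det M_{S,J}\ne0$, and let $P=P((g_s)_{s\in S})$. The random vector
$$(\langle g_s,Z\rangle)_{s\in S}=\Big(\sum_tM_{st}\xi_t\Big)_{s\in S}$$
lies in $8\beta(P-P)$ with probability at least $1/2$. Conditioning on $(\xi_t)_{t\notin J}$ shows that its density is at most $2^{-k}/|\det M_{S,J}|$.

The inequality of Rogers and Shephard [1957] states that $\mathrm{vol}(P-P)\le\binom{2k}k\mathrm{vol}(P)$ for compact convex $P\subset\mathbb R^k$. Thus $\mathrm{vol}(P-P)\le4^kv_k$, and
$$\frac12\le\frac{(8\beta)^k\,4^k\,v_k}{2^k\,|\det M_{S,J}|}.$$
We have $v_k\le e^{\Lambda(\delta)}\delta^k$ and $M_{ss}\ge\epsilon$. It follows that
$$|\det A_{S,J}|\le\frac{|\det M_{S,J}|}{\epsilon^k}\le2e^{\Lambda(\delta)}\Big(\frac{16\beta\delta}\epsilon\Big)^k=2e^{\Lambda(\delta)}\,2000^{-k}. \tag{III}$$
This bound also holds for zero minors and for the empty minor, which equals 1.

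*Step 4: comparison.* By the Cauchy–Binet formula, $\det(\mathrm{Id}+A^\top A)$ is the sum of the squares of all minors of $A$. By (III), it is at most
$$4e^{2\Lambda(\delta)}\sum_k\binom Tk^22000^{-2k}\le4e^{2\Lambda(\delta)}\Big(1+\frac1{2000}\Big)^{2T}.$$
Combining this with (II) gives
$$\frac T{454}\le\ln4+2\Lambda(\delta)+\frac T{1000}.$$
Hence $T\le1000\ln4+2000\Lambda(\delta)<1400+2000\Lambda(\delta)$, which contradicts the choice of $T$. ∎

### Proof of Theorem 2: lower bound

Fix $g_1,\dots,g_k\in G$. For a nonempty compact convex set $K\subseteq X$ and $S\subseteq[k]$, let $P_S(K)=\{(\langle g_i,y\rangle)_{i\in S}:y\in K\}$. Define
$$V(K)=\max_{S\subseteq[k]}\frac{\mathrm{vol}\,P_S(K)}{(4\epsilon)^{|S|}},$$
where the empty set $S$ contributes 1.

Suppose that the current set $K$ has $V(K)>1$, and that the player chooses $x$. Take a maximizing $S$, which is nonempty, and any $i\in S$. By maximality, the part of $P_S(K)$ whose $i$th coordinate is within $\epsilon$ of $\langle g_i,x\rangle$ has volume at most
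$$2\epsilon\,\mathrm{vol}\,P_{S\setminus\{i\}}(K)\le\tfrac12\,\mathrm{vol}\,P_S(K).$$
One of the two remaining sides therefore has at least a quarter of the volume. The adversary keeps that side by answering $g_i$ or $-g_i$. The new set $K'$ is nonempty, and $V(K')\ge V(K)/4$.

So the adversary can keep $K_T$ nonempty whenever $V(X)>4^{T-1}$. This gives $V(X)\le4^{N(\epsilon)-1}$. Taking the supremum over $k$ and $g_1,\dots,g_k$ completes the proof. ∎

### Proof of Theorem 3

Combine $Q\le N$ with Theorem 2 and Proposition 1, taking $C=256000$. The last inequality holds because $\mathrm{fat}$ is nonincreasing and vanishes above $R$. ∎

### Proof of Theorem 1

Let $g_1,\dots,g_k$ be $\epsilon$-shattered with levels $r_i$, and put $\ell_i(x)=\langle g_i,x\rangle-r_i$. Draw $\sigma$ uniformly from $\{\pm1\}^k$, and let $f=\max_i\sigma_i\ell_i$. Then $\min_Xf\le-\epsilon$.

At a query $x$, order the indices by decreasing $|\ell_i(x)|$, breaking ties by index. The oracle returns the gradient of the first maximizer in this order. It can be simulated by revealing signs in this order until $\sigma_i\ell_i(x)\ge0$, or until no indices remain. Each newly revealed sign stops the scan with probability at least $1/2$, so a query reveals at most two new signs in expectation.

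Treat the output as one more query. Success requires $f(\hat x)<0$, and then all $k$ signs have been revealed. An algorithm with $T$ queries must therefore satisfy $k/2\le2(T+1)$. ∎

### Proof of Proposition 2

(a) John's theorem gives a Euclidean norm with $\|\cdot\|_X\le|\cdot|\le\sqrt n\,\|\cdot\|_X$. Martingale increments are orthogonal, so
$$\mathbb E\Big|\sum_t\sigma_t(Y_t-Y_{t-1})\Big|^2=\mathbb E|Y_T-Y_0|^2\le n.$$
A martingale in an affine image of $X$ lifts to a martingale in $X$: choose a measurable preimage of its last value and take conditional expectations. The linear part of the map is a contraction between the two norms, which proves the second claim.

(b) Say that a norm has UMD constant $u$ if, for some $r\in(1,\infty)$,
$$\mathbb E\Big\|\sum_t\sigma_td_t\Big\|^r\le u^r\,\mathbb E\Big\|\sum_td_t\Big\|^r$$
for all martingale differences $d_t$ and all fixed signs $\sigma_t$. If $\|\cdot\|_X$ has UMD constant $u\ge1$, then $\beta(X)\le u$, because $\|Y_T-Y_0\|_X\le1$. With $r=p$, one can take $u=p^*-1$ for $\ell_p$ [Burkholder, 1984], and $u=Cp^*$ for the Schatten $p$-norm [Randrianantoanina, 2002].

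(c) Let $\theta=1/(2+\ln m)$, and let $1/\tilde p$ be the point of $[\theta,1-\theta]$ nearest to $1/p$. The $p$-norm and the $\tilde p$-norm differ by a factor of at most $m^\theta\le e$, and $\tilde p^*\le1/\theta$. So all these norms have UMD constant $O(\ln(2m))$, and so do their restrictions to subspaces.

An origin-symmetric polytope with $2m$ facets is the unit ball of a subspace of $\ell_\infty^m$. For the simplex and for the density matrices, $\|\cdot\|_X$ is half the $\ell_1$ norm or half the nuclear norm, restricted to a subspace. A polytope with $m$ vertices is an affine image of the simplex.

(d) For origin-symmetric bodies, the definition gives the following rules:

- $\beta(\bigcap_jX_j)\le\sum_j\beta(X_j)$.
- $\beta(X)\le\lambda\beta(X')$ whenever $X\subseteq X'\subseteq\lambda X$.
- $\beta(X_1+X_2)\le\beta(X_1\times X_2)\le\beta(X_1)+\beta(X_2)$, where the first step uses (a).

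Let $\|x\|_{(k)}$ be the sum of the $k$ largest absolute values of the coordinates of $x$. It equals $\min\{\|y\|_1+k\|z\|_\infty:x=y+z\}$. Its unit ball $B$ thus satisfies $B\subseteq B_1+B_\infty/k\subseteq2B$, so $\beta(B)=O(\ln(2m))$.

Let $\nu$ be the given norm, and put $\nu_k(x)=\nu(e_1+\dots+e_k)\|x\|_{(k)}/k$. Averaging over permutations gives $\nu_k\le\nu$. Splitting the sorted coordinates into dyadic blocks gives $\nu\le\sum_{j=0}^{L-1}\nu_{2^j}$, where $L=\lfloor\log_2m\rfloor+1$. So $\nu$ is within a factor $L$ of the maximum of these $L$ norms, and the rules above give $\beta=O(L^2\ln(2m))$. For matrices, apply the same argument to the singular values. ∎

### Proof of Corollary 1

Let $A$ be the matrix with rows $g_1,\dots,g_k\in G$. By symmetry and duality, the rows are $u$-shattered exactly when
$$\|A^\top\lambda\|_{p'}\ge u\|\lambda\|_1\quad\text{for all }\lambda\in\mathbb R^k. \tag{IV}$$

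For the upper bound, let $c_1\ge c_2\ge\cdots$ be the Euclidean norms of the columns of $A$. Then $\|c\|_{q'}\le k^{\max(1/q',1/2)}$. This follows from monotonicity of norms if $q'\le2$, and from Minkowski's inequality if $q'\ge2$.

Let $\lambda$ be a standard Gaussian vector on the orthogonal complement of the $\lfloor k/2\rfloor$ largest columns. Its coordinate variances are at most 1 and sum to at least $k/2$, so $\mathbb E\|\lambda\|_1\ge k/\sqrt{2\pi}$. For $j>k/2$ we have $c_j\le(k/2)^{-1/q'}\|c\|_{q'}$. Since $q'\le p'$,
$$\mathbb E\|A^\top\lambda\|_{p'}\le\sqrt{p'}\Big(\sum_{j>k/2}c_j^{p'}\Big)^{1/p'}\le\sqrt{p'}\,(k/2)^{1/p'-1/q'}\|c\|_{q'}\le2\sqrt{p'}\,k^{1-\rho}.$$
By (IV), $\mathrm{fat}(u)\le(6\sqrt{p'}/u)^{1/\rho}$. We have $\min(1/p,1/2)\le\rho\le1$, so the integral bound in Theorem 3 and Proposition 2(b) give $Q(\epsilon)=O_p(\epsilon^{-1/\rho})$.

For the lower bound, let $k$ be the largest power of two that is at most $\epsilon^{-1/\rho}$. If $q\ge2$, then $e_1,\dots,e_k$ are shattered at scale $k^{-1/p}=k^{-\rho}$. If $q<2$, let $A$ be $k^{-1/q'}$ times a $k\times k$ Hadamard matrix, padded with zero columns. Then $p'>2$, and
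$$\|A^\top\lambda\|_{p'}\ge k^{1/p'-1/2}\|A^\top\lambda\|_2=k^{1/p'-1/q'}\|\lambda\|_2\ge k^{-\rho}\|\lambda\|_1.$$
In both cases $\mathrm{fat}(\epsilon)\ge k$, and Theorem 1 applies. ∎

### Proof of Corollary 2

We may assume $G=-G$. Let the adversary descend a sequentially $\epsilon$-shattered tree. At a node $(g,r)$, if the query $x$ has $\langle g,x\rangle\ge r$, the adversary answers $g$ and takes the negative branch. Otherwise it answers $-g$ and takes the positive branch. The point of $X$ that realizes the resulting path satisfies every cut. Thus $\mathrm{sfat}(\epsilon)<N(\epsilon)$, and Theorem 3 applies. ∎

### Proof of Corollary 3

Let the row player minimize, let $X$ be the simplex of mixed row strategies, and let $G$ be the set of columns. Then $P(g_1,\dots,g_k)$ is the convex hull of the rows, restricted to $k$ columns.

The convex hull of a $[-1,1]$-valued class of pseudodimension at most $d$ has log covering number $O_d(u^{-2d/(d+1)})$ at radius $u$ in $L_2(\mu)$, for every probability measure $\mu$ [van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.6.9]. So $P(g_1,\dots,g_k)$ is covered by $\exp(O_d(\delta^{-2d/(d+1)}))$ Euclidean balls of radius $\delta\sqrt k/5$. Each ball has volume at most $(\sqrt{2\pi e}\,\delta/5)^k\le\delta^k$. Hence $\Lambda(\delta)=O_d(\delta^{-2d/(d+1)})$.

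Theorem 2 and Proposition 2(c) now give (1) within the stated number of calls. Since $g_t$ is a best response to $x_{t-1}$, the left side of (1) bounds the duality gap between $\hat x$ and the mixture of columns with weights $\alpha_t$. ∎

### Proof of Proposition 3

Let $m=(4T)^T$. Let $G$ consist of the indicator vectors of the initial and final segments of $[m]$, including the empty segment, and their negatives. Up to a sign and an additive constant, each of these acts on $X$ as a cumulative sum of coordinates.

Suppose that $k$ cumulative sums, listed in increasing order, are $u$-shattered with levels $r_i$. Realizing a positive sign at $i$ and a negative sign at $i+1$ forces $r_{i+1}-r_i\ge2u$. Also $r_1\ge u$ and $r_k\le1-u$. Hence $k\le1/(2u)$.

Now put $\eta=1/(4T)$ and $I_0=[m]$. At the $t$th query $y_t$, split $I_{t-1}$ into $4T$ equal intervals, and let $I_t$ be one on which $y_t$ has mass at most $\eta$. Define
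$$\phi_t(x)=\max\Big\{\sum_{j<\min I_t}x_j,\ \sum_{j>\max I_t}x_j\Big\}-t\eta,\qquad f=\max_{t\le T}\phi_t.$$
For $s>t$ we have $I_s\subseteq I_t$, so $\phi_s(y_t)\le\phi_t(y_t)$. The oracle can therefore answer the $t$th query using only $\phi_1,\dots,\phi_t$.

Every query satisfies $f(y_t)\ge(1-\eta)/2-T\eta$, while $f=-\eta$ at the vertex indexed by $I_T$. So each of the $T$ points has error greater than $1/4$. Counting the output as the last of these points gives $Q(1/4)\ge T$. ∎
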